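# Bayesian Updating from Prior Samples at a Cost Polynomial in the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling turns draws from a prior into an approximation of the posterior without using a formula for the prior. For linear problems with Gaussian priors, its cost is exponential in an intrinsic dimension. We show that the exponential cost persists for every log-concave prior, and that another method avoids it. An explicit sequence of polynomial regressions uses prior draws to sample the posterior to any fixed Wasserstein accuracy per informed direction. Both the number of draws and the running time are polynomial in the intrinsic dimension. No curvature, smoothness, independence or locality is assumed. As a consequence, every log-concave distribution can be learned from samples in polynomial time, to any fixed relative Wasserstein error.

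## 1. Introduction

### 1.1 Our Purpose

This paper asks whether the collapse of importance sampling in high dimensions can be avoided when the prior is accessible only through samples. Consider the inverse problem

$$y=Ku+\eta,\qquad \eta\sim N(0,\Gamma),\qquad u\sim\pi, \tag{1.1}$$

where $\pi$ has covariance $\Sigma$. Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart [1] studied Gaussian $\pi$. They related the cost of importance sampling to the operator $A=\Sigma^{1/2}K^*\Gamma^{-1}K\Sigma^{1/2}$ through two intrinsic dimensions,

$$\tau=\operatorname{Tr}A,\qquad \mathsf{efd}=\operatorname{Tr}\big((I+A)^{-1}A\big).$$

They named algorithm design and non-Gaussian priors among the main open directions.

For a Gaussian prior the exponential cost is harmless, because the Kalman formulae are available. The difficulty arises when the prior is a non-Gaussian ensemble, such as the output of a forecast model. Reweighting the ensemble is then consistent but expensive, while a Kalman update is cheap but generally biased.

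We show that arbitrary fixed accuracy and polynomial cost can be had together for all log-concave priors. This class contains Laplace, Besov and proper total variation priors, uniform laws on convex bodies, and their images under linear dynamics with log-concave noise.

The method reveals each prior draw gradually through simulated noise. At each instant it predicts the next observation from polynomials in its own past prediction errors. This forces the errors to have Gaussian low-order moments. The main work is to prove that they are then close to the innovations of the exact nonlinear filter.

### 1.2 Organization of the Paper and Main Contributions

Section 2 presents the algorithm for isotropic priors. Section 3 treats inverse problems and filtering. All proofs are in the Supplementary Material. The main results are the following.

- Theorem 2.1 gives a polynomial-time sampler for the prior and the posterior, trained on prior draws. Corollary 2.2 deduces that all log-concave laws can be learned in polynomial time.
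- Theorem 3.1 shows that, for each log-concave prior, every rule that reweights prior draws needs exponentially many of them.
- Theorem 3.2 bounds the same error for the new algorithm, at a cost polynomial in $\mathsf{efd}$. The state and data spaces may be infinite dimensional.

The exponent of the polynomial depends on the accuracy and on the range of signal-to-noise ratios treated. Our proof makes it very large, and we do not claim that the algorithm is practical as it stands.

### 1.3 Literature Review

The sample size of importance sampling is analysed in [1, 5, 8], and [12] gives conditions under which its error bounds grow polynomially. Local particle filters avoid collapse under spatial decay of correlations [22]. Transport filters replace the Kalman update by a fitted nonlinear map [23], and [16] quantifies their convergence to a mean-field limit. The distance from that limit to the posterior depends on the class of maps.

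Estimation of a log-concave density in Hellinger distance suffers from the curse of dimensionality [19]. Polynomial regression under log-concave laws is studied in [6], and it is used to learn scores of Gaussian mixtures in [11].

The closest result we know is dimension-free polynomial approximation under a positive lower bound on the curvature of the potential. It is proved in [24, Appendix H], which credits an announcement by Bizeul and Klartag. It makes direct polynomial regression effective for strongly log-concave priors. Laplace laws and uniform laws on polytopes have no such curvature. We know of no earlier polynomial-time result for the whole log-concave class.

### 1.4 Notation

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $|\cdot|_{\rm op}$ for the operator norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The standard Gaussian measure in any dimension is $\gamma$, and $\|f\|_\gamma=\gamma(|f|^2)^{1/2}$. The quadratic Wasserstein distance is $W_2$. A random vector is isotropic if it has mean zero and identity covariance. Cost counts prior draws, Gaussian draws and real arithmetic operations.

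## 2. Regression on Innovations

### 2.1 General Setting

Let $U$ be isotropic and log-concave in $\mathbb R^d$, with unknown law $\pi$. Fix an integer $\kappa\ge1$ and a diagonal matrix $D$ with $\kappa^{-1}I\le D\le\kappa I$. The data are $y=D^{1/2}U+\xi$, where $\xi$ is an independent standard Gaussian. The posterior is $\mu^y$.

We embed $y$ in a continuous stream of observations. For an integer $S\ge1$, put $\delta=1/\kappa$, $t_*=\delta+\kappa$ and $T=t_*+S$. Let $H_t=((D-\delta I)/\kappa)^{1/2}$ on $[\delta,t_*)$, and $H_t=I$ otherwise. Then $|H_t|_{\rm op}\le1$. With an independent Brownian motion $W$, set

$$Y_t=\int_0^tH_sU\,ds+W_t,\qquad \theta_t=\int_0^tH_s\,dY_s,\qquad \Lambda_t=\int_0^tH_s^2\,ds.$$

Since $\Lambda_{t_*}=D$, we may identify $y$ with $D^{-1/2}\theta_{t_*}$. Conversely, the path up to $t_*$ can be simulated from $y$ without knowing $\pi$. For a fresh Brownian motion $W'$, take

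$$Y_t=W'_t+\Big(\int_0^tH_s\,ds\Big)D^{-1}\Big(D^{1/2}y-\int_0^{t_*}H_s\,dW'_s\Big). \tag{2.1}$$

Let $(\mathcal F_t)$ be the filtration of $Y$. Let $a_t$ and $V_t$ be the mean and covariance of $U$ given $\mathcal F_t$. The *innovation process* $B_t=Y_t-\int_0^tH_sa_s\,ds$ is an $(\mathcal F_t)$-Brownian motion.

Divide $[0,T]$ into $n$ blocks with endpoints $t_j=jh$, where $\delta/h$ is an integer. The vectors

$$x_j=h^{-1/2}(B_{t_j}-B_{t_{j-1}}),\qquad 1\le j\le n,$$

are independent standard Gaussians. They cannot be computed directly, because $a_t$ depends on $\pi$.

### 2.2 The Algorithm

An adapted predictor $\hat m_t$ defines the residual process $B'_t=Y_t-\int_0^t\hat m_s\,ds$. Let $z(t)\in\mathbb R^{nd}$ have blocks

$$z_j(t)=h^{-1/2}(B'_{t\wedge t_j}-B'_{t\wedge t_{j-1}}),$$

and put $x'=z(T)$.

Fix an even degree $k$, a step $\Delta$ dividing $h$, a radius $R$ and a penalty $\nu>0$. Let $\varphi$ list the orthonormal Hermite polynomials on $\mathbb R^{nd}$ of degree at most $k$, and let $\varphi_0$ list those of degree at most $k/2$. Let $\Pi$ be the projection onto the ball of radius $R$ in $\mathbb R^d$. It is the gradient of the convex function $\psi(v)=\max_{|w|\le R}(\langle v,w\rangle-|w|^2/2)$.

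**Step 1.** For $s=0,\Delta,\dots,T-\Delta$ in turn, take a new batch of prior draws. For each draw, simulate $Y$ on the grid and compute $z(s)$ from the predictors already fitted. Use gradient descent to find an approximate minimizer $\Theta_s$ of the batch average of

$$\psi\big(\Theta\varphi(z(s))\big)-\big\langle\Theta\varphi(z(s)),\Pi(H_sU)\big\rangle+\tfrac\nu2|\Theta|^2. \tag{2.2}$$

Set $\hat m_t=\Pi(\Theta_s\varphi(z(s)))$ for $s\le t<s+\Delta$.

**Step 2.** On a last batch, let $\hat\Xi$ be the average of $U\varphi_0(x')^\top$. Put $\hat p=\hat\Xi\varphi_0$.

**Step 3.** Let $g_1,\dots,g_n$ be fresh standard Gaussians in $\mathbb R^d$. To sample the prior, return $\hat p(g_1,\dots,g_n)$, with law $\hat\pi$. To sample the posterior, simulate (2.1), compute its residuals, and return

$$\hat p(x'_1,\dots,x'_i,g_{i+1},\dots,g_n),\qquad i=t_*/h,$$

with conditional law $\hat\mu^y$ given $y$.

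### 2.3 A Non-asymptotic Bound on the Error

**Theorem 2.1.** *For every $\varepsilon\in(0,1)$ and $\kappa$ there is $c=c(\varepsilon,\kappa)$ with the following property. The parameters can be chosen as functions of $(\varepsilon,\kappa,d)$ so that the algorithm costs at most $(2d)^c$ and, for every isotropic log-concave $\pi$,*

$$\mathbb E_yW_2^2(\hat\mu^y,\mu^y)\le\varepsilon d,\qquad W_2^2(\hat\pi,\pi)\le\varepsilon d$$

*with probability at least $1-\varepsilon$ over Steps 1 and 2.*

**Corollary 2.2.** *Let $\pi$ be log-concave on $\mathbb R^d$, with unknown mean and unknown invertible covariance $\Sigma$. At cost $(2d)^{c(\varepsilon)}$ one can construct a sampler whose law satisfies $W_2^2(\hat\pi,\pi)\le\varepsilon d$ with probability at least $1-\varepsilon$. Here distances are measured in the norm $|\Sigma^{-1/2}\cdot|$.*

### 2.4 Why the Residuals Recover the Innovations

The proof has three ingredients. The first describes what Step 1 achieves. Put $b_t=H_ta_t-\hat m_t$, so that $B'=B+\int b_t\,dt$. Expectations below refer to a new trajectory, with the fitted predictor held fixed.

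**Lemma 2.3.** *Given $T,n,k$ and $\epsilon\in(0,1)$, Step 1 can be run at cost $(2d/\epsilon)^{c(T,n,k)}$ so that, with probability at least $1-\epsilon$, the following hold for all $t<T$:*

1. *$|\mathbb E\langle b_t,f(z(t))\rangle|\le\epsilon\|f\|_\gamma$ for all $\mathbb R^d$-valued polynomials $f$ of degree at most $k$;*
2. *$\mathbb E\langle b_t,\hat m_t\rangle\ge-\epsilon$;*
3. *$|\mathbb Ef(x')-\gamma(f)|\le\epsilon\gamma(f)$ for all nonnegative polynomials $f$ of degree at most $k$.*

The second ingredient is a regularity property of the exact filter. Fix $l\le n$. Let $\mathcal M_j$ be the space of $\mathbb R^d$-valued polynomials in $z_{j+1},\dots,z_l$ that are affine in each block, with its Gaussian $L^2$ norm. Thus $\mathcal M_l=\mathbb R^d$. Each $\Psi\in\mathcal M_{j-1}$ splits as

$$\Psi=\Psi^\circ+\Psi^\bullet z_j,\qquad |\Psi|^2=|\Psi^\circ|^2+|\Psi^\bullet|^2,$$

where $\Psi^\circ\in\mathcal M_j$ and $\Psi^\bullet:\mathbb R^d\to\mathcal M_j$ is linear.

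Let $F$ be a square-integrable, $\mathcal F_{t_l}$-measurable vector in $\mathbb R^d$. Let $\Phi_j\in\mathcal M_j$ be its best approximation in the variables $x_{j+1},\dots,x_l$, conditionally on $\mathcal F_{t_j}$. The coefficient of a monomial $e$ in $\Phi_j$ is $\mathbb E[Fe(x)\mid\mathcal F_{t_j}]$.

**Definition 2.4.** Let $\mathcal B_j$ be the set of linear maps $\mathbb R^d\to\mathcal M_j$ of operator norm at most $\ell_j$. We call $F$ *$\zeta$-regular with sensitivities $\ell_j>0$* if

$$\|F-\Phi_0(x)\|^2\le\zeta^2d,\qquad \sum_{j=1}^l\mathbb E\operatorname{dist}(\Phi_{j-1}^\bullet,\mathcal B_j)^2\le\zeta^2d,$$

where the distance is Hilbert–Schmidt.

For $0<r\le\delta/3$, write $w(t)=1/((t\vee r)\wedge\delta)$. Also put $C_1=e^{1+T/\delta}$.

**Lemma 2.5.** *There is a positive function $\zeta(r)$, which is $O(r^m)$ as $r\to0$ for every $m$, with the following property. For each $r$ there is an $n$, with $h\le r\wedge\zeta(r)^2$, such that every $a_{t_l}$ is $\zeta(r)$-regular with sensitivities $\ell_j=C_1\sqrt h\,w(t_{j-1})$. Both $\zeta(r)$ and $n$ depend only on $r,\kappa,S$.*

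The third ingredient is the central one. It says that a regular vector has a polynomial approximation that is stable under adapted perturbations with controlled moments.

**Proposition 2.6.** *Let $F$ be $\zeta$-regular, with $\sum_j\ell_j^2\le L^2$. There are $k=k(l,\zeta,L)$ and a polynomial $p$ of degree at most $k/2$ with the following property. Suppose that each $x'_j$ is $\mathcal F_{t_j}$-measurable, and that $\mathbb Ef(x')\le2\gamma(f)$ for all nonnegative polynomials $f$ of degree at most $k$. Then, for a universal constant $C$,*

$$\|p(x')-F\|\le C\big(\zeta+\sqrt{\zeta L}\big)\sqrt d+2\sum_{j=1}^l\ell_j\|x'_j-x_j\|.$$

The factor $2$ does not depend on the degree. Hence, if past residuals are close to past innovations, the current filter mean is close to a polynomial in those residuals. The regression detects this, so the next residual is also accurate. Gronwall's inequality completes the argument.

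### 2.5 Discussion and Connection to Literature

The innovations approach to filtering goes back to Kailath [18]. On $[0,\delta]$ our conditional laws are Eldan's stochastic localization [9]. For $H_t\equiv I$, the dependence of $U$ on $B$ is, up to a time change, the Brownian transport map of [21]. The idea of controlling the derivative of the flow through the eigenvalues of $V_t$ is due to Klartag and Lehec [20]. Lemma 2.5 uses their form of an estimate of Guan [13].

The objective (2.2) is a matching loss [2]. Making residuals orthogonal to a class of tests is familiar from multicalibration [15]. Conformal maps are used for dimension-free polynomial inequalities in [10], and we use the same device in Lemma 5.2. To our knowledge, Proposition 2.6 and its use to identify the innovations are new.

## 3. Inverse Problems and Filtering

### 3.1 General Setting

Return to (1.1) in separable Hilbert spaces. Let $\pi$ be centred and log-concave, and assume $\tau<\infty$. As for a Kalman update, $\Sigma$, $K$ and $\Gamma$ are known.

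The observed part of the unknown is $X=\Gamma^{-1/2}Ku$. The nonzero eigenvalues $\lambda_j$ of its covariance are those of $A$. In the corresponding eigenbasis, the whitened data are

$$y_j=X_j+\xi_j,\qquad X_j=\sqrt{\lambda_j}\,U_j,$$

and every finite subfamily of the $U_j$ is isotropic and log-concave. In this section $\mu^y$ is the posterior law of $X$. The Kalman estimate of $X$ has mean square error $\mathsf{efd}$, so $\mathsf{efd}$ is the natural scale for $W_2^2$.

### 3.2 The Cost of Reweighting

Take $N$ prior draws, independent of $(u,y)$, and give them probability weights. The weights may depend in any way on the draws, the data and the prior. Let $\nu^y$ be the conditional law, given $y$, of the value of $X$ at a draw selected with these weights.

**Theorem 3.1.** *Let $\kappa\ge1$ and $d=\#\{j:\lambda_j\ge1/\kappa\}$. There is a universal $c>0$ such that, for every log-concave prior,*

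$$\mathbb E_yW_2^2(\nu^y,\mu^y)\le\frac d{8\kappa^2}\quad\Longrightarrow\quad N\ge\exp(cd/\kappa^4).$$

By convexity of $W_2^2$, the same lower bound applies to the weighted empirical measure.

### 3.3 Polynomial Cost

Apply the algorithm of Section 2 to the coordinates with $\lambda_j\in[1/\kappa,\kappa]$. In each remaining coordinate, return the Kalman estimate $\lambda_jy_j/(1+\lambda_j)$. Call the resulting law $\hat\mu^y$.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$, every integer $\kappa\ge1$ and every log-concave prior, this method achieves*

$$\mathbb E_yW_2^2(\hat\mu^y,\mu^y)\le\varepsilon\,\mathsf{efd}+3\sum_{\lambda_j\notin[1/\kappa,\kappa]}\log(1+\lambda_j) \tag{3.1}$$

*with probability at least $1-\varepsilon$. Apart from the change of coordinates and the linear update, its cost is at most $(2+\mathsf{efd})^{c(\varepsilon,\kappa)}$.*

### 3.4 Large Nominal Dimension and Singular Parameter Limits

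We revisit two regimes in which [1] found collapse.

**Example 3.3 (Spectral cascade).** Let $\lambda_j=(s/j)^\beta$ for all $j\ge1$, with $\beta>1$ and $s\ge1$. The small noise limit is $s\to\infty$, and $\mathsf{efd}\asymp s$. By comparison with an integral, the sum in (3.1) is at most

$$\frac1\kappa+s\int_{(0,\infty)\setminus[\kappa^{-1/\beta},\kappa^{1/\beta}]}\log(1+v^{-\beta})\,dv.$$

For large $\kappa=\kappa(\varepsilon,\beta)$ this is below $\varepsilon\,\mathsf{efd}$, uniformly in $s$. Any fixed relative accuracy therefore has cost polynomial in $s$. By Theorem 3.1 with $\kappa=1$, reweighting needs $e^{c\lfloor s\rfloor}$ draws to reach error $\lfloor s\rfloor/8$.

**Example 3.4 (One filtering step).** Let $v_1=Mv_0+\omega$ in $\mathbb R^d$, with $v_0$ and $\omega$ independent, centred and log-concave. Observe $v_1$ linearly in Gaussian noise. The forecast law is log-concave. Suppose that the eigenvalues of $A$ stay in a fixed interval $[1/\kappa,\kappa]$ as $d\to\infty$. Then the sum in (3.1) is empty, and polynomially many forecast draws suffice. The particle filter with the standard proposal needs exponentially many.

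### 3.5 Discussion and Connection to Literature

The error criterion here differs from the criterion over bounded test functions in [1]. It averages over the data and over the informed directions. It gives no guarantee for a prescribed single coordinate or for unobserved components. Theorems 3.1 and 3.2 use the same criterion and the same priors, so the gap between them is due to the method.

## 4. Conclusions

For all log-concave priors, the spectrum of $A$ gives an exponential lower bound on the cost of importance sampling. In the high-dimensional and small noise regimes above, the same prior draws support a Bayesian update of any fixed relative accuracy at polynomial cost. It remains open to find the best exponent, to treat unobserved components, and to control the error over many assimilation cycles.

## 5. Supplementary Material

### 5.1 Background

Given $\mathcal F_t$, the law of $U$ is proportional to $\exp(\langle\theta_t,v\rangle-\langle v,\Lambda_tv\rangle/2)\,\pi(dv)$. Hence $a_t=a(t,\theta_t)$, where $a(t,\cdot)$ is smooth for $t>0$ and its derivative is the conditional covariance. The Brascamp–Lieb inequality [4] gives, for all $\theta$,

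$$0\le\nabla a(t,\theta)\le\Lambda_t^{-1}\le(t\wedge\delta)^{-1}I. \tag{5.1}$$

The filtering equations [3] are

$$d\theta_t=H_t^2a(t,\theta_t)\,dt+H_t\,dB_t,\qquad da_t=V_tH_t\,dB_t.$$

Borell's lemma [7] gives

$$\mathbb P(|U|>s\sqrt d)\le2e^{-cs}. \tag{5.2}$$

The one deep result that we import is the following.

**Theorem 5.1** (Guan [13], in the form of Klartag and Lehec [20]). *Let $U$ be isotropic and log-concave in $\mathbb R^d$. For universal $C_0,\alpha>0$ and all $t>0$, the expected number of eigenvalues of $\operatorname{Cov}(U\mid tU+W_t)$ that exceed $3$ is at most $C_0d\exp(-t^{-\alpha})$.*

The cited statement assumes compact support. To remove this assumption, restrict $\pi$ to growing balls and restore isotropy. The observation laws converge in total variation and the conditional covariances converge pointwise, so Fatou's lemma applies.

These eigenvalues never exceed $1/t$. It follows that $\|\operatorname{Cov}(U\mid tU+W_t)\|^2\le C_*d$ for a universal $C_*$. Using this on $[0,\delta]$ and (5.1) afterwards, we obtain

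$$\|a_t-a_s\|^2\le C_2d\,|t-s|,\qquad C_2=C_*\vee\kappa^2. \tag{5.3}$$

We also need polynomial approximation of matrix-valued functions. Write $\|J\|_{(2q)}^{2q}=\gamma(\operatorname{Tr}(J^*J)^q)$. Let $O_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies the Hermite component of degree $i$ by $\rho^i$.

**Lemma 5.2.** *For an integer $q\ge1$ and $\rho,\epsilon\in(0,1)$, there is $k_1=k_1(q,\rho,\epsilon)$ with the following property. Every bounded measurable real matrix-valued $J$, in any dimensions, admits a real polynomial $\tilde J$ of degree at most $k_1$ with*

$$\|\tilde J-O_\rho J\|_{(2q)}\le\epsilon\|J\|_{(2q)}.$$

*Proof.* The operator $O_{e^{-s}}$ contracts $L^2$ for $\operatorname{Re}s\ge0$. For real $s\ge0$ it contracts the supremum of the operator norm. By Stein interpolation, it contracts $\|\cdot\|_{(2q)}$ when $|\arg s|<\pi/(2q)$; see [17, Chapter 5].

The image of this sector under $s\mapsto e^{-s}$, together with $0$, contains an open ellipse around $[0,\rho]$. Let $\chi$ map the unit disc conformally onto this ellipse, with $\chi(0)=0$. Expand $O_{\chi(v)}J=\sum_iv^iG_i$ in $L^2$. Since $\chi(0)=0$, each $G_i$ is a polynomial of degree at most $i$. Cauchy's formula gives $\|G_i\|_{(2q)}\le\|J\|_{(2q)}$.

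At $v=\chi^{-1}(\rho)$, truncation after degree $k_1$ therefore has relative error at most $|v|^{k_1+1}/(1-|v|)$. Take real parts. ∎

### 5.2 Proofs Section 2

#### 5.2.1 Proof of Lemma 2.3

Take $R\ge2d$. In this proof, exponents $c$ depend only on $T,n,k$ and may increase from line to line. Since $|\hat m_t|\le R$, (5.2) gives the following bounds, whatever the fitted coefficients and the step $\Delta$:

$$\|b_t\|\le2R,\qquad \|\varphi(z(t))\|\le R^c,\qquad \|\varphi(z(t))-\varphi(z(s))\|\le R^c|t-s|^{1/2}.$$

Fix a grid time $s$ and condition on the earlier batches. Write $\varphi=\varphi(z(s))$ and $Z=\Pi(H_sU)$. By (5.2), $\|Z-H_sU\|\le R^ce^{-c'\sqrt R}$ for a universal $c'>0$.

Let $\Theta_*$ minimize the expectation of (2.2), and put $m_*=\Pi(\Theta_*\varphi)$. Then

$$\mathbb E[(Z-m_*)\varphi^\top]=\nu\Theta_*,\qquad \nu|\Theta_*|^2\le d.$$

The equality is the first-order condition. The inequality follows by comparison with $\Theta=0$, since $\psi(v)-\langle v,Z\rangle\ge-|Z|^2/2$.

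Because $Z$ lies in the ball, $\langle Z-m_*,\Theta_*\varphi-m_*\rangle\le0$. Hence

$$\mathbb E\langle Z-m_*,m_*\rangle\ge\mathbb E\langle Z-m_*,\Theta_*\varphi\rangle=\nu|\Theta_*|^2\ge0.$$

For $t\in[s,s+\Delta)$, the vectors $b_t$ and $H_sU-\hat m_s$ have the same conditional expectation given $\mathcal F_s$. Since $\Pi$ is a contraction, both $|\mathbb E[b_t\varphi(z(t))^\top]|$ and $-\mathbb E\langle b_t,\hat m_t\rangle$ are at most

$$\sqrt{\nu d}+R^c\big(e^{-c'\sqrt R}+\sqrt\Delta+|\Theta_s-\Theta_*|\big). \tag{5.4}$$

The empirical objective is $\nu$-strongly convex. So the distance from its minimizer to $\Theta_*$ is at most $\nu^{-1}$ times the norm of its gradient at $\Theta_*$. For a batch of size $N$, that gradient is centred and has second moment at most $R^c/N$. The gradient map is Lipschitz, with constant at most $\nu$ plus the batch average of $|\varphi|^2$.

By Markov's inequality and the linear convergence of gradient descent, polynomially many draws and iterations make $|\Theta_s-\Theta_*|$ smaller than any prescribed inverse polynomial, with inverse-polynomial failure probability. Choose $R$, then $\nu^{-1}$ and $\Delta^{-1}$, then $N$ and the iteration count, polynomially large in $2d/\epsilon$. A union bound over the grid makes (5.4) smaller than any prescribed power of $\epsilon/(2d)$. This proves parts 1 and 2, with room to spare.

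For part 3, let $f_t(z)=\mathbb Ef((z_j+\sigma_j(t)g_j)_j)$, where $\sigma_j(t)^2$ is the fraction of block $j$ remaining at time $t$. With $j(t)$ the current block, Itô's formula gives

$$\mathbb Ef(x')-\gamma(f)=h^{-1/2}\int_0^T\mathbb E\langle\nabla_{j(t)}f_t(z(t)),b_t\rangle\,dt.$$

On polynomials of degree at most $k$, the gradient has $L^2(\gamma)$ norm at most $\sqrt k$. Expanding the heat operator, we get $\|\nabla f_t\|_\gamma\le\sqrt k(1+ndk)^k\|f\|_\gamma$. Gaussian hypercontractivity [4] gives $\|f\|_\gamma\le3^k\gamma(f)$ for $f\ge0$. Part 3 now follows from part 1 with a polynomially smaller tolerance. ∎

#### 5.2.2 Proof of Lemma 2.5

*Sensitivity of the flow.* Let $P_{s,t}$ solve $\partial_tP_{s,t}=H_t^2V_tP_{s,t}$ with $P_{s,s}=I$. By (5.1), for $0<s\le t$,

$$|V_tP_{s,t}|_{\rm op}\le e^{T/\delta}/(s\wedge\delta). \tag{5.5}$$

Split $V_t=V_t^g+V_t^b$. For $t\le r$, let $V_t^b$ be the spectral part with eigenvalues above $3$. For $t>r$, let $V_t^b=0$. Then $|V_t^g|_{\rm op}\le w(t)$, and Theorem 5.1 gives

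$$\|V_t^b\|\le\sqrt{C_0d}\;t^{-1}e^{-t^{-\alpha}/2}.$$

Let $P^g$ be the propagator with $V^g$ in place of $V$. Then

$$|V_t^gP_{s,t}^g|_{\rm op}\le w(t)\exp\Big(\int_s^tw\Big)\le C_1w(s),$$

and $|P_{s,u}^g|_{\rm op}\le e$ for $u\le r$. Duhamel's formula gives

$$V_tP_{s,t}-V_t^gP_{s,t}^g=V_t^bP_{s,t}^g+\int_s^tV_tP_{u,t}H_u^2V_u^bP_{s,u}^g\,du.$$

By (5.5), the norm $\|\cdot\|$ of this difference is at most $\omega(r)\sqrt d$, where

$$\omega(r)=C_1\sqrt{C_0}\Big(\sup_{u\le r}u^{-1}e^{-u^{-\alpha}/2}+\int_0^ru^{-2}e^{-u^{-\alpha}/2}\,du\Big).$$

Put $\zeta(r)=\sqrt{2T}\,\omega(r)$. This is $O(r^m)$ for every $m$.

Let $F=a_{t_l}$ and $2\le j\le l$. Hold fixed $\mathcal F_{t_{j-1}}$, the Brownian bridge of $B$ in block $j$, and the later increments of $B$. These are jointly independent of $x_j$. By (5.1), $F$ is then a Lipschitz $C^1$ function of $x_j$, with

$$\partial_{x_j}F=h^{-1/2}\int_{t_{j-1}}^{t_j}V_{t_l}P_{s,t_l}H_s\,ds.$$

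This is a matrix of operator norm at most $\ell_j$, plus a matrix whose norm $\|\cdot\|$ is at most $\omega(r)\sqrt{hd}$.

By Gaussian integration by parts, $\Phi_{j-1}^\bullet v$ is the projection of $(\partial_{x_j}F)v$ onto $\mathcal M_j$, conditionally on $\mathcal F_{t_{j-1}}$. This projection contracts conditional $L^2$ norms, so it preserves both bounds. Therefore

$$\sum_{j\ge2}\mathbb E\operatorname{dist}(\Phi_{j-1}^\bullet,\mathcal B_j)^2\le T\omega(r)^2d=\zeta^2d/2.$$

It remains to make $\|F-\Phi_0(x)\|$ and $|\Phi_0^\bullet|$ arbitrarily small multiples of $\sqrt d$.

*Approximation by block-affine polynomials.* Take a coarser grid $u_i=ih_0$, with $\delta/h_0$ an integer. Define $\bar\theta_0=0$ and

$$\bar\theta_{i+1}=\bar\theta_i+h_0H_{u_i}^2a(u_i,\bar\theta_i)+H_{u_i}(B_{u_{i+1}}-B_{u_i}),$$

where $a(0,0)=0$. Put $\sigma=\sqrt{C_2h_0d}$ and $v_i=\|\theta_{u_i}-\bar\theta_i\|/(u_i\wedge\delta)$. By (5.1) and (5.3), $v_1\le\sigma$ and

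$$v_{i+1}\le\begin{cases}v_i+\sigma/(i+1),&u_{i+1}\le\delta,\\ (1+h_0/\delta)v_i+h_0\sigma/\delta,&u_i\ge\delta.\end{cases}$$

Let $u_i$ be the last coarse time not exceeding $t_l$, and put $\bar F=a(u_i,\bar\theta_i)$. The recursion, (5.1) and (5.3) give

$$\|F-\bar F\|\le e^{T/\delta}\big(3+\log(\delta/h_0)\big)\sqrt{C_2h_0d}. \tag{5.6}$$

By (5.1), $\bar F$ is a Lipschitz function of the normalized coarse increments of $B$, with a constant $L_0=L_0(h_0,\kappa,S)$. It takes values in $\mathbb R^d$, so its Wiener chaos components $\bar F_i$ satisfy $\sum_ii\|\bar F_i\|^2\le L_0^2d$.

Now take $h=h_0/m$ for an integer $m$. The kernel of $\bar F_i$ is constant on products of coarse cells. Delete from it the tuples of times in which two times share a block of length $h$. This removes a fraction at most $\min(1,i^2/m)\le i/\sqrt m$ of its squared norm. What remains is an element of $\mathcal M_0$ evaluated at $x$. Hence

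$$\|F-\Phi_0(x)\|\le\|F-\bar F\|+L_0m^{-1/4}\sqrt d.$$

Also $\|\partial_{x_1}\bar F\|\le L_0\sqrt{d/m}$. Bessel's inequality and integration by parts then give

$$|\Phi_0^\bullet|\le\|F-\bar F\|+L_0\sqrt{d/m}.$$

Choose $h_0$ small using (5.6), and then choose $m$ large. ∎

#### 5.2.3 Proof of Proposition 2.6

*Step 1: an identity.* By the definition of $\Phi_j$,

$$\Phi_j=\Phi_{j-1}^\circ+\Phi_{j-1}^\bullet x_j+Z_j,$$

where $Z_j$ and $Z_j\otimes x_j$ have conditional mean zero given $\mathcal F_{t_{j-1}}$. Thus $\|\Phi_j\|^2=\|\Phi_{j-1}\|^2+\|Z_j\|^2$. Since $\Phi_l=F$,

$$\sum_j\|Z_j\|^2=\|F-\Phi_0(x)\|^2\le\zeta^2d.$$

Let $\Psi\in\mathcal M_{j-1}$ and $J:\mathbb R^d\to\mathcal M_j$ be square integrable and $\mathcal F_{t_{j-1}}$-measurable. Put $E=\Psi^\bullet-J$. Conditional orthogonality gives

$$\|\Psi^\circ+Jx_j-\Phi_j\|^2=\|\Psi-\Phi_{j-1}\|^2+\|Z_j\|^2-\|E\|^2+2\,\mathbb E\langle E,\Phi_{j-1}^\bullet-J\rangle. \tag{5.7}$$

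*Step 2: evaluation with bounded sensitivities.* Starting from the deterministic element $\Psi_0=\Phi_0$, define functions of $z$ by

$$J_j=\operatorname{Proj}_{\mathcal B_j}\Psi_{j-1}^\bullet,\qquad \Psi_j=\Psi_{j-1}^\circ+J_jz_j,\qquad E_j=\Psi_{j-1}^\bullet-J_j.$$

The projection is in Hilbert–Schmidt norm. Note that $J_j$ depends only on $z_1,\dots,z_{j-1}$.

Since $\mathcal B_j$ is convex, $\langle E_j,G-J_j\rangle\le0$ for all $G\in\mathcal B_j$. At $z=x$ it follows that

$$2\langle E_j,\Phi_{j-1}^\bullet-J_j\rangle\le\tfrac12|E_j|^2+2\operatorname{dist}(\Phi_{j-1}^\bullet,\mathcal B_j)^2.$$

Summing (5.7) over $j$ yields

$$\sum_j\|E_j\|_\gamma^2\le6\zeta^2d. \tag{5.8}$$

These functions are stable under Gaussian noise. Let $g,\bar g$ be standard Gaussian vectors with correlation $\rho\in(0,1)$. The projection is a contraction and $|J_j|^2\le\ell_j^2d$, so

$$\|\Psi_j(g)-\Psi_j(\bar g)\|^2\le\|\Psi_{j-1}(g)-\Psi_{j-1}(\bar g)\|^2+2(1-\rho)\ell_j^2d.$$

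By Jensen's inequality,

$$\|J_j-O_\rho J_j\|_\gamma^2\le\|J_j(g)-J_j(\bar g)\|^2\le2(1-\rho)L^2d. \tag{5.9}$$

*Step 3: passage to polynomials.* Choose $q\ge1$ with $4L^2(3/4)^{2q}\le\zeta^2/l^2$. A map defined on $\mathbb R^d$ has at most $d$ nonzero singular values. Hence $\|J_j\|_{(2q)}\le\ell_jd^{1/(2q)}$, and $\|\cdot\|_\gamma\le d^{1/2-1/(2q)}\|\cdot\|_{(2q)}$.

By (5.9) and Lemma 5.2, there are polynomials $\tilde J_j(z_1,\dots,z_{j-1})$, of degree at most $k_1=k_1(l,\zeta,L)$, such that

$$\|\tilde J_j-J_j\|_\gamma\le\zeta\sqrt d/l,\qquad \|\tilde J_j\|_{(2q)}\le\tfrac32\ell_jd^{1/(2q)}.$$

Define

$$\tilde\Psi_0=\Phi_0,\qquad \tilde\Psi_j=\tilde\Psi_{j-1}^\circ+\tilde J_jz_j,\qquad \tilde E_j=\tilde\Psi_{j-1}^\bullet-\tilde J_j.$$

Set $p=\tilde\Psi_l$ and $k=2qk_1+2$. By orthogonality, $\|\tilde\Psi_j-\Psi_j\|_\gamma^2\le\sum_{i\le j}\|\tilde J_i-J_i\|_\gamma^2\le\zeta^2d/l$. Together with (5.8), this gives

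$$\sum_j\|\tilde E_j\|_\gamma^2\le25\zeta^2d,\qquad \sum_j\|\tilde J_j\|_\gamma^2\le\tfrac94L^2d. \tag{5.10}$$

Finally, let $Q_j=(\tilde J_j^\top\tilde J_j)^q/(2\ell_j)^{2q-2}$. This is a positive semidefinite matrix polynomial, and

$$\tilde J_j^\top\tilde J_j\le4\ell_j^2I+Q_j,\qquad \gamma(\operatorname{Tr}Q_j)\le\zeta^2d/l^2. \tag{5.11}$$

*Step 4: evaluation at $x'$.* Evaluate all polynomials at $x'$, and put $\beta_j=x'_j-x_j$. The polynomials $|\tilde E_j|^2$, $|\tilde J_j|^2$, $\operatorname{Tr}Q_j$ and $z_j^\top Q_jz_j$ are nonnegative and have degree at most $k$. The moment assumption applies to each of them.

Since $x_j$ is independent of $Q_j(x')$,

$$\mathbb E\,\beta_j^\top Q_j\beta_j\le2\,\mathbb E\,x_j'^\top Q_jx'_j+2\,\mathbb E\operatorname{Tr}Q_j\le8\gamma(\operatorname{Tr}Q_j).$$

By (5.11),

$$\|\tilde J_j\beta_j\|\le2\ell_j\|\beta_j\|+3\zeta\sqrt d/l. \tag{5.12}$$

Let $e_j=\|\tilde\Psi_j(x')-\Phi_j\|$, so that $e_0=0$. Apply (5.7) with $\Psi=\tilde\Psi_{j-1}(x')$ and $J=\tilde J_j(x')$, and then use the triangle inequality. This gives

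$$e_j\le(e_{j-1}^2+s_j)^{1/2}+\|\tilde J_j\beta_j\|,\qquad s_j=\|Z_j\|^2+2\|\tilde E_j\|\big(\|\tilde J_j\|+\|\Phi_{j-1}^\bullet\|\big).$$

By induction, $e_l\le(\sum_js_j)^{1/2}+\sum_j\|\tilde J_j\beta_j\|$.

Regularity implies $\sum_j\|\Phi_{j-1}^\bullet\|^2\le(L+\zeta)^2d$. With (5.10), the moment assumption and the Cauchy–Schwarz inequality, we obtain $\sum_js_j\le C\zeta(\zeta+L)d$. Adding the bounds (5.12) completes the proof. ∎

#### 5.2.4 Proof of Theorem 2.1

*Choice of parameters.* Put $\varepsilon_0=\sqrt\varepsilon/11$ and $S=\lceil\varepsilon_0^{-2}\rceil$. Since $\Lambda_T\ge SI$, (5.1) gives $\|U-a_T\|\le\varepsilon_0\sqrt d$.

For a value of $r$ to be fixed, take $\zeta$ and $n$ from Lemma 2.5. We may use $L=C_1\sqrt T/r$. Let $\bar w(t)=w(t_{j-1})$ on block $j$. Since $w$ is nonincreasing and $h\le r$,

$$\int_0^T\bar w\le2+\log(\delta/r)+T/\delta.$$

With $C$ from Proposition 2.6, put

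$$\sigma(r)=C\big(\zeta+\sqrt{\zeta L}\big)+\big(\sqrt{C_2}+1\big)\zeta.$$

This decays faster than every power of $r$, while $\exp(2C_1\int\bar w)$ grows at most like a fixed power of $1/r$. Fix $r$ so that

$$\sigma(r)\exp\Big(2C_1\int_0^T\bar w\Big)\le\varepsilon_0. \tag{5.13}$$

Let $p_l$ be the polynomial that Proposition 2.6 assigns to $a_{t_l}$, and put $p_0=0$. Let $k$ be the largest of the required degrees. None of $S,r,n,k$ depends on $d$, $D$ or $\pi$. Taking $x'=x$ in the proposition shows that $\|p_l\|_\gamma\le2\sqrt d$.

Run Step 1 with $\epsilon=\min(\varepsilon_0,\varepsilon/2,\zeta^2/3)$, and work on the event of Lemma 2.3.

*Accuracy of the residuals.* We have $x'_j-x_j=h^{-1/2}\int_{t_{j-1}}^{t_j}b_s\,ds$. Therefore

$$\ell_j\|x'_j-x_j\|\le C_1\int_{t_{j-1}}^{t_j}\bar w(s)\|b_s\|\,ds.$$

For $t\in[t_l,t_{l+1})$, parts 1 and 2 of Lemma 2.3, with $f=H_tp_l$, give

$$\|b_t\|^2=\mathbb E\langle b_t,H_ta_t-\hat m_t\rangle\le\|b_t\|\,\|a_t-p_l(x')\|+\zeta^2d.$$

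Hence $\|b_t\|\le\|a_t-p_l(x')\|+\zeta\sqrt d$. Part 3 allows us to apply Proposition 2.6. Using also (5.3) and $h\le\zeta^2$, we get

$$\|b_t\|\le G(t):=\sigma(r)\sqrt d+2C_1\int_0^t\bar w(s)\|b_s\|\,ds.$$

Gronwall's inequality and (5.13) yield $G(T)\le\varepsilon_0\sqrt d$.

For $0\le i\le n$, let $x^{(i)}=(x'_1,\dots,x'_i,x_{i+1},\dots,x_n)$. This sequence is adapted. It also satisfies the moment assumption, as one sees by integrating out its Gaussian blocks. With $p=p_n$, Proposition 2.6 gives

$$\|p(x^{(i)})-U\|\le G(T)+\|a_T-U\|\le2\varepsilon_0\sqrt d. \tag{5.14}$$

*The final regression.* Write $p=\Xi\varphi_0$ and $\Xi_*=\mathbb E[U\varphi_0(x')^\top]$. By part 3 of Lemma 2.3, the Gram matrix $\mathsf G=\mathbb E[\varphi_0(x')\varphi_0(x')^\top]$ satisfies $|\mathsf G-I|_{\rm op}\le\epsilon$. Since

$$\Xi_*-\Xi=\Xi(\mathsf G-I)+\mathbb E\big[(U-p(x'))\varphi_0(x')^\top\big],$$

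Bessel's inequality and (5.14) give $|\Xi_*-\Xi|\le(2+2\sqrt2)\varepsilon_0\sqrt d$.

By (5.2) and $|\hat m_t|\le R$, the second moment of $U\varphi_0(x')^\top$ is polynomial in $d$. A batch of polynomial size therefore gives $|\hat\Xi-\Xi_*|\le\varepsilon_0\sqrt d$ with probability at least $1-\varepsilon/2$. On that event $\|\hat p-p\|_\gamma\le6\varepsilon_0\sqrt d$. The moment bound applied to $|\hat p-p|^2$ then yields

$$\|\hat p(x^{(i)})-U\|\le(6\sqrt2+2)\varepsilon_0\sqrt d\le\sqrt{\varepsilon d}.$$

For $i=0$, this pair couples $\hat\pi$ and $\pi$. For $i=t_*/h$, it couples $\hat\mu^y$ and $\mu^y$ conditionally on $y$. Indeed, $x_{i+1},\dots,x_n$ are independent of $\mathcal F_{t_*}$, and (2.1) reproduces the conditional law of the earlier path. ∎

#### 5.2.5 Proof of Corollary 2.2

Let $U=\Sigma^{-1/2}(u-\mathbb Eu)$. Whiten $u$ using the empirical mean and covariance of a preliminary batch. By (5.2) and Chebyshev's inequality, a batch of size polynomial in $d/\epsilon$ suffices for the following to hold with probability at least $1-\epsilon$. The whitened vector is $\hat U=PU+v$, where $|v|\le\epsilon$ and $|P-P_0|_{\rm op}\le\epsilon$ for some orthogonal $P_0$.

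Run the algorithm with $\kappa=1$ on draws of $\sqrt{1-\varepsilon}\,\hat U+\sqrt\varepsilon\,g$, where $g$ is a standard Gaussian. Compare these with draws of

$$U^\circ=\sqrt{1-\varepsilon}\,P_0U+\sqrt\varepsilon\,g,$$

which is isotropic and log-concave. By convexity, the relative entropy per draw is at most $\|\hat U-P_0U\|^2/(2\varepsilon)\le\epsilon^2d/\varepsilon$. For inverse-polynomial $\epsilon$, Pinsker's inequality puts the two training sets within $\varepsilon$ in total variation.

Thus the conclusion of Theorem 2.1 for $U^\circ$ holds with probability $1-O(\varepsilon)$. Also $\|U^\circ-P_0U\|^2\le2\varepsilon d$. Undoing the empirical whitening gives squared error $O(\varepsilon d)$ in the stated norm. Rescale $\varepsilon$. ∎

### 5.3 Proofs Section 3

We write $I$ for mutual information. We use the Gaussian channel bound

$$I(Z;Z+\xi)\le\tfrac12\log\det(\mathrm{Id}+\operatorname{Cov}Z)\le\tfrac12\operatorname{Tr}\operatorname{Cov}Z.$$

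#### 5.3.1 Proof of Theorem 3.1

Assume $d\ge1$. Let $U$ collect the $d$ normalized coordinates with $\lambda_j\ge1/\kappa$, and let $U'$ collect the same coordinates of the selected draw. Let $\mathcal G$ be generated by the ensemble and the selected index. The ensemble is independent of $U$, so $I(U;\mathcal G)\le\log N$.

Take $\theta_t=tU+W_t$ with fresh noise. The I-MMSE formula [14], together with $\|\mathbb E[U\mid\theta_s]\|^2\le C_*sd$, gives

$$I(U;\theta_t)=\frac12\int_0^t\big(d-\|\mathbb E[U\mid\theta_s]\|^2\big)\,ds\ge\frac{td}2-\frac{C_*t^2d}4.$$

On the other hand,

$$I(U;\theta_t)\le I(U;\mathcal G)+I(U;\theta_t\mid\mathcal G)\le\log N+\frac t2\big(d-\|\mathbb E[U\mid\mathcal G]\|^2\big).$$

Optimizing over $t$ yields

$$\|\mathbb E[U\mid\mathcal G]\|^2\le2\sqrt{C_*d\log N}. \tag{5.15}$$

Let $m=\mathbb E[U\mid y]$. Comparison with the linear estimate gives $\|m\|^2\ge d/(2\kappa)$. By hypothesis, the conditional laws of $U'$ and $U$ given $y$ have mean squared Wasserstein distance at most $d/(8\kappa)$. Hence $\|U'\|\le2\sqrt d$ and $\|\mathbb E[U'\mid y]-m\|\le\|m\|/2$.

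The vectors $U$ and $U'$ are independent given $y$, and $U'$ is $\mathcal G$-measurable. Therefore

$$\frac d{4\kappa}\le\frac{\|m\|^2}2\le\mathbb E\langle U,U'\rangle\le2\sqrt d\,\|\mathbb E[U\mid\mathcal G]\|.$$

With (5.15), this gives $\log N\ge d/(2^{14}C_*\kappa^4)$. ∎

#### 5.3.2 Proof of Theorem 3.2

Write $X=(X^1,X^2)$ and $y=(y^1,y^2)$, where the first part contains the $d$ coordinates with $\lambda_j\in[1/\kappa,\kappa]$. Then $d\le(1+\kappa)\,\mathsf{efd}$. Let $\mathcal R$ be the sum in (3.1).

Apply Theorem 2.1 with accuracy $\varepsilon/(2\kappa(1+\kappa))$. After rescaling the coordinates, it approximates the law of $X^1$ given $y^1$ with mean squared Wasserstein error at most $\varepsilon\,\mathsf{efd}/2$, at the stated cost.

That conditional law is $1$-strongly log-concave. Talagrand's transport inequality [4] gives

$$\mathbb EW_2^2\big(\operatorname{Law}(X^1\mid y),\operatorname{Law}(X^1\mid y^1)\big)\le2I(X^1;y^2\mid y^1)\le2I(X^2;y^2)\le\mathcal R.$$

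By the triangle inequality, the first part contributes at most $\varepsilon\,\mathsf{efd}+2\mathcal R$. The Kalman estimate of $X^2$ has mean square error

$$\sum_{\lambda_j\notin[1/\kappa,\kappa]}\frac{\lambda_j}{1+\lambda_j}\le\mathcal R.$$

Adding the two contributions proves (3.1). ∎
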